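# Minimax rates for locating many kinks in a nonparametric regression model with long-range dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimax mean squared error per kink is determined, up to constants, for a regression function with $K$ separated kinks observed in fractional white noise. The smooth part of the function satisfies the Fourier integral condition of the single kink theory. Kinks turn out to be easier to locate together than alone: the single kink risk $n^{-2\alpha s/(2s+\alpha)}$ is divided by $K^{\alpha/(2s+\alpha)}$, until a parametric limit set by the spacing is reached. This gain cannot be obtained locally. If each kink is estimated from a window containing about $m$ kinks, the best divisor is $m^{\alpha/(2s+\alpha)}$. Under a bounded derivative condition there is no gain. White noise is included as a special case.

## 1. Introduction

The accuracy with which a kink, a jump in the first derivative of a regression function, can be located is well understood when there is only one. Goldenshluger et al. (2006, 2008) and Cheng and Raimondo (2008) treat white noise, and Wishart (2009, 2011) treats the model

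$$dY(x)=\mu(x)\,dx+\varepsilon^\alpha\,dB_H(x),\qquad x\in\mathbb R. \tag{1}$$

Here $\varepsilon=n^{-1/2}$, $B_H$ is a fractional Brownian motion with Hurst parameter $H\in[1/2,1)$, and $\alpha=2-2H\in(0,1]$. For a function of smoothness $s$ away from its kink, Wishart (2011) obtained the lower bound $n^{-2\alpha s/(2s+\alpha)}$ for the quadratic risk. It matches the rate in probability of the estimator of Wishart (2009).

This paper asks whether kinks can help to locate one another. Their locations and sizes are unrelated, so the natural procedure is to treat them one at a time. The question is whether this is optimal for the risk per kink,

$$\mathcal R(\widehat\theta,\mu)=\frac1K\sum_{k=1}^K\mathbb E|\widehat\theta_k-\theta_k|^2,$$

over the following class.

**Definition 1.** Fix $s\ge2$, $L>0$ and $0<a\le\bar a$. Then $\mu\in\mathscr F_s(K,\Delta)$ if $\mu(x)=g(x)+\sum_{k=1}^Ka_k(x-\theta_k)_+$, where:

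1. The kinks satisfy $\theta_k\in[0,1]$, $\theta_{k+1}-\theta_k\ge\Delta$ and $a\le|a_k|\le\bar a$.
2. The real function $g\in C^2(\mathbb R)$ satisfies $g''(x)=\int\gamma(\omega)e^{2\pi i\omega x}d\omega$ for some $\gamma\in\mathscr L_1(\mathbb R)$ with
$$\int_{\mathbb R}|\gamma(\omega)|\,|\omega|^{s-2}\,d\omega\le L. \tag{2}$$

Condition (2) is that of Goldenshluger et al. (2006, Definition 2), applied to $\mu'$. Wishart (2011) writes the corresponding Fourier condition for $\mu$ itself. It is imposed here on the smooth part, since a function with a kink cannot satisfy it. For integer $s$, condition (2) implies that $g^{(s)}$ is bounded, and Goldenshluger et al. (2006) describe it as only slightly stronger than that property. With many kinks, the two conditions will be seen to give different polynomial rates.

Multiple kinks in piecewise linear or polynomial signals have been studied by Baranowski et al. (2019), Yu et al. (2022) and Kaddoura (2026), among others. Those models have no nonparametric component. Pein and Shah (2021) consider jumps added to a smooth function. In the Fourier domain the present problem resembles the separation of spikes from sinusoids (Donoho and Stark, 1989; Fernandez-Granda et al., 2016). There, regularly spaced spikes are an obstruction, which is excluded by sparsity or randomness assumptions. No randomness of the locations is assumed here. The dependence of the minimax risk on $K$ under (2) does not appear to have been considered, even for $\alpha=1$.

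## 2. Minimax rates

Throughout, $c$ and $C$ denote positive constants that depend only on $(s,\alpha,L,a,\bar a)$ and may change between occurrences. The same applies to the constants implicit in $\asymp$. It is assumed that

$$n\ge3,\qquad 2\le K\le\frac1{3\Delta},\qquad \Delta^{2+\alpha}\ge C_0\,n^{-\alpha}\log n, \tag{3}$$

where $C_0$ is a sufficiently large constant of this kind. The last condition ensures that the kinks can be detected. Put

$$\rho_n^2(m)=n^{-2\alpha s/(2s+\alpha)}\,m^{-\alpha/(2s+\alpha)}+(n\Delta)^{-\alpha}.$$

**Theorem 1.** *Under (1) and (3),*
$$\inf_{\widehat\theta}\ \sup_{\mu\in\mathscr F_s(K,\Delta)}\mathcal R(\widehat\theta,\mu)\asymp\rho_n^2(K).$$

The term $(n\Delta)^{-\alpha}$ is present even when $g=0$. For $\alpha=1$ it is the analogue of the parametric rate in Kaddoura (2026). The other term is the price of not knowing $g$, and it decreases with $K$.

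If $\Delta\asymp1/K$, the risk is of smaller order than the single kink lower bound whenever $K\to\infty$ and $K=o(n^{\alpha/(2s+\alpha)})$. It is smallest at $K\asymp n^{\alpha/(2s+1+\alpha)}$. For example, in white noise with $s=2$, one kink has risk of order $n^{-4/5}$, whereas $n^{1/6}$ kinks have risk of order $n^{-5/6}$ per kink.

The reason is not that $g$ must be smoother near most of the kinks. Condition (2) allows an oscillation of frequency $N$ and amplitude of order $N^{-s}$ across the whole of $[0,1]$. The gain comes from using distant data, and the next result quantifies this.

Let $\mathscr F_s^\circ(K,\Delta)$ be the subclass on which $|\theta_k-2k\Delta|\le\Delta/4$ for all $k$. An estimator has *range $m$* if each $\widehat\theta_k$ depends only on the increments of $Y$ over $[2(k-m)\Delta,\,2(k+m)\Delta]$.

**Theorem 2.** *Under (1) and (3), for every integer $1\le m\le K$,*
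$$\inf_{\widehat\theta\text{ of range }m}\ \sup_{\mu\in\mathscr F_s^\circ(K,\Delta)}\mathcal R(\widehat\theta,\mu)\asymp\rho_n^2(m).$$

Thus no procedure that looks at a bounded number of kinks at a time improves on the single kink rate. The gain also requires both the averaging over $k$ and the Fourier form of the smoothness condition.

**Proposition 1.** *Assume (1) and (3).*

*(i) For each $k$, $\inf_{\widehat\theta_k}\sup_{\mu\in\mathscr F_s(K,\Delta)}\mathbb E|\widehat\theta_k-\theta_k|^2\ge c\rho_n^2(1)$.*

*(ii) If $s$ is an integer and part 2 of Definition 1 is replaced by $\sup|g^{(s)}|\le L$, the minimax risk per kink is at least $c\rho_n^2(1)$.*

The estimators constructed below use the parameters of the class. No claim is made about their computational cost.

## 3. Preliminaries

Write $\widetilde f(\omega)=\int e^{-2\pi i\omega x}f(x)\,dx$. If $P$ has period one, $|F(\xi)|\le C(1+\xi^2)^{-1}$ and $0<h\le1$, then summation over unit intervals gives

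$$h\int_{\mathbb R}|F(h\omega)P(\omega)|\,d\omega\le C\int_0^1|P(\omega)|\,d\omega. \tag{4}$$

**Change of scale.** Let $\ell$ be $2\Delta$ or $\Delta/2$. The process $\ell^{-2}Y(\ell x)$ follows (1) with regression function $\mu(\ell x)/\ell$. The sizes $a_k$ are unchanged and the locations are divided by $\ell$. The noise level and the radius in (2) become

$$\sigma=\varepsilon^\alpha\ell^{-1-\alpha/2},\qquad \Lambda=L\ell^{s-1}\le L.$$

By (3), $\sigma^2\le8/(C_0\log n)\le1$. All proofs are written in these units, in which the required rate is

$$R(m)=\sigma^2\max\Big\{1,\frac{\Lambda^2}{m\sigma^2}\Big\}^{\alpha/(2s+\alpha)}\asymp\ell^{-2}\rho_n^2(m).$$

**Two-point bound.** For $f\in\mathscr L_1\cap\mathscr L_2$, the variance of $\int f\,dB_H$ is a constant multiple of $\int|\widetilde f(\omega)|^2|\omega|^{\alpha-1}d\omega$ (Pipiras and Taqqu, 2000). By the Cameron–Martin formula, as in Wishart (2011), the Kullback–Leibler divergence between the laws of the data under $\mu$ and $\mu+f$ satisfies

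$$\mathcal K\le C\sigma^{-2}\int|\widetilde f(\omega)|^2|\omega|^{1-\alpha}\,d\omega. \tag{5}$$

**Lemma 1.** *Suppose that $\mu_1-\mu_0$ vanishes outside an interval of length $2h$ and has total variation at most $4a\delta$, where $\delta\le\sigma h^{-\alpha/2}$. Then, for every statistic $T$ and all real $\vartheta_0,\vartheta_1$,*
$$\mathbb E_{\mu_0}(T-\vartheta_0)^2+\mathbb E_{\mu_1}(T-\vartheta_1)^2\ge c(\vartheta_0-\vartheta_1)^2.$$

*Proof.* The Fourier transform of $\mu_1-\mu_0$ is bounded by $C\delta\min(h,1/|\omega|)$. Hence (5) gives $\mathcal K\le C\sigma^{-2}\delta^2h^\alpha\le C$. The sum of the risks is at least $\frac12(\vartheta_0-\vartheta_1)^2\int\min(dP_0,dP_1)$, and $\int\min(dP_0,dP_1)\ge\frac12e^{-\mathcal K}$ by Tsybakov (2009, Lemma 2.6). $\square$

**Independent copies.** If $B_H'$ is an independent fractional Brownian motion, the processes $Y\pm\sigma B_H'$ are independent observations of $\mu$ with noise level $\sqrt2\sigma$. Repeating this gives three independent copies with noise level at most $2\sigma$, and this factor is absorbed into the constants. Averaging an estimator over the auxiliary noise increases neither its risk nor its range.

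**The probe.** As in Goldenshluger et al. (2006), the estimators are built from smoothed derivatives. Take a nonzero real $\psi_0\in C^\infty$, supported in $[-1/2,1/2]$, whose moments of orders $0,\dots,\lceil s\rceil$ vanish. Let $\psi=\psi_0*\psi_0(-\,\cdot)$, normalised so that $\|\psi\|_2=1$. Then $\psi$ is even and supported in $[-1,1]$. Since $\psi''(0)<0$ and $|\psi(x)|<\psi(0)$ for $x\ne0$,

$$\psi(0)-|\psi(x)|\ge c\min(x^2,1). \tag{6}$$

For $N\ge8$, integration by parts gives

$$Z_N(x):=N\int\psi''(N(x-y))\,dY(y)=\frac1N\sum_ka_k\psi(N(x-\theta_k))+b_N(x)+\zeta_N(x). \tag{7}$$

The bias has Fourier transform $\widetilde b_N(\omega)=N^{-2}\widetilde\psi(\omega/N)\gamma(\omega)$. As $(1+|\xi|)|\widetilde\psi(\xi)|\le C|\xi|^{s-2}$,

$$\|b_N\|_\infty+N^{-1}\|b_N'\|_\infty+\|\widetilde b_N\|_1\le C\Lambda N^{-s}. \tag{8}$$

The noise $\zeta_N(\cdot/N)$ is distributed as $\sigma N^{\alpha/2}$ times a fixed smooth stationary Gaussian process. The spectral density of that process is proportional to $|\widetilde\psi(\xi)|^2|\xi|^{3+\alpha}$ and is therefore bounded. Its supremum over a unit interval has Gaussian tails, as does that of its derivative.

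Put $N_*=8\max(1,\Lambda/\sigma)^{2/(2s+\alpha)}$ and $\tau=\sigma N_*^{\alpha/2}$. Since $\sigma\le1$ and $\Lambda\le L$,

$$\Lambda N_*^{-s}\le\tau\le CN_*^{-s}. \tag{9}$$

Pilot estimators are available as soon as points $x_1,\dots,x_K$ are known such that

$$x_{k+1}-x_k\ge1,\qquad\theta_k\in I_k:=[x_k-\tfrac18,\,x_k+\tfrac18]. \tag{10}$$

**Lemma 2.** *Assume (10). Let $t_k$ maximise $|Z_{N_*}|$ on $I_k$, and let $\widehat a_k$ be a point of $\{x:a\le|x|\le\bar a\}$ nearest to $N_*Z_{N_*}(t_k)/\psi(0)$. Then*
$$\mathbb E|t_k-\theta_k|^4\le C\tau^4,\qquad\mathbb E|\widehat a_k-a_k|^4\le C(N_*\tau)^4.$$

*Proof.* Write $N=N_*$ and $f=b_N+\zeta_N$. On $I_k$ only the $k$th kink contributes to (7). Consider the event $\sup_{I_k}|f|\le c_1/N$, where $c_1$ is a small constant.

On this event, the inequality $|Z_N(t_k)|\ge|Z_N(\theta_k)|$ and (6) force $N|t_k-\theta_k|$ to be so small that $\psi(N(t_k-\theta_k))\ge\psi(0)/2$. Both $Z_N(t_k)$ and $Z_N(\theta_k)$ then have the sign of $a_k$, and the same inequality gives
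$$cN|t_k-\theta_k|^2\le|f(t_k)-f(\theta_k)|.$$
It follows that $|t_k-\theta_k|\le CV$ and $|\widehat a_k-a_k|\le CNV$, where
$$V=\sup_{|x-\theta_k|\le1/N}\big(|f(x)|+|f'(x)|/N\big).$$
By (8) and (9), $\mathbb EV^4\le C\tau^4$.

Off the event, both errors are bounded. Cover $I_k$ by at most $N$ intervals of length $1/N$ and apply Markov's inequality with ninth moments. The event fails with probability at most $CN(N\tau)^9=C\tau^4(N^2\tau)^5$, which is at most $C\tau^4$ by (9). $\square$

**A Gaussian supremum.** Let $B$ be the Euclidean unit ball and $\mathbf g$ a standard normal vector, and write $w(U)=\mathbb E\sup_{z\in U}\langle z,\mathbf g\rangle$. Call a continuous centred Gaussian process $(G_z)_{z\in U}$ *normalised* if $\mathbb EG_z^2\le1$ and $\mathbb E(G_z-G_{z'})^2\le\|z-z'\|^2$. Three standard facts will be used (Ledoux and Talagrand, 1991, Chapter 3).

- Sudakov minoration: $U$ contains at most $\exp(Cw(U)^2/r^2)$ points at mutual distance greater than $r$.
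- Comparison: a normalised process satisfies $\mathbb E\sup_UG_z\le Cw(U)$.
- Concentration: this supremum exceeds its mean by $x$ with probability at most $Ce^{-cx^2}$.

**Lemma 3.** *Let $T$ be a bounded, convex and symmetric subset of a Euclidean space, with $w(T\cap rB)\le\beta\sqrt r$ for all $r\ge1$. Every normalised process on a set $U\subset T$ satisfies $\mathbb E\sup_UG_z^2\le C(1+\beta^2)$, where $C$ is absolute.*

*Proof.* For $z\in U$, the set $(U-z)\cap rB$ is contained in $2(T\cap rB)$. Hence $w(U\cap(z+rB))\le2\beta\sqrt r$ for $r\ge1$. By minoration, for each $i\ge0$ the set $U\cap(z+2^{i+1}B)$ is covered by at most $\exp(C\beta^22^{-i})$ balls of radius $2^i$ centred in $U$.

Descending from a large $i$ to $i=0$ covers $U$ by at most $\exp(C\beta^2)$ unit balls centred in $U$. On each of them, the suprema of $G$ and $-G$ have mean at most $C\beta$. Concentration and a union bound give
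$$\mathbb P\big(\sup_U|G_z|>C\beta+x\big)\le C\exp(C\beta^2-cx^2).$$
Integration completes the proof. $\square$

## 4. Proof of the lower bounds

Take $\ell=2\Delta$. The subclass $\mathscr F_s^\circ$ is then described by $|\theta_k-k|\le1/8$, and an estimator of range $m$ computes $\widehat\theta_k$ from the data on $[k-m,k+m]$. All kinks in this section have size $a$. When $m=K$ the argument places no restriction on the estimator, so it also proves the lower bound in Theorem 1.

*Case 1: $m\sigma^2>\Lambda^2$.* Let $g=0$ and $\delta=\sigma/8$. For independent uniform signs $\eta_i$, set
$$\theta_{2i-1}=2i-1+\eta_i\delta,\qquad\theta_{2i}=2i-\eta_i\delta,\qquad i\le K/2,$$
with $\theta_K=K$ if $K$ is odd. Reversing one sign changes $\mu$ by a function to which Lemma 1 applies with $h=1$. Each paired kink therefore has Bayes risk at least $c\sigma^2=cR(m)$.

*Case 2: $m\sigma^2\le\Lambda^2$.* For a small constant $c_2$, put
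$$h=\tfrac18(m\sigma^2/\Lambda^2)^{1/(2s+\alpha)},\qquad\delta=c_2\sigma h^{-\alpha/2}.$$
Then

$$\delta h^{-s}\sqrt m=c_2\,8^{s+\alpha/2}\Lambda, \tag{11}$$

and in particular $\delta\le h\le1/8$. Let $\Psi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,-1]$ and to $1$ on $[1,\infty)$. For numbers $|\delta_k|\le\delta$, define

$$\mu(x)=a\sum_{k=1}^K\Big\{(x-k-\delta_k)_++\delta_k\Psi\Big(\frac{x-k}h\Big)\Big\}. \tag{12}$$

The $k$th term in braces equals $(x-k)_+$ outside $[k-h,k+h]$. Reversing the sign of $\delta_k$ is thus a change to which Lemma 1 applies.

The smooth part of (12) has $\gamma(\omega)=ah^{-1}\widetilde{\Psi''}(h\omega)P(\omega)$, where $P(\omega)=\sum_k\delta_ke^{-2\pi ik\omega}$. By (4),

$$\int|\gamma(\omega)||\omega|^{s-2}d\omega\le Ch^{-s}\int_0^1|P(\omega)|\,d\omega. \tag{13}$$

Now take $\delta_k=\delta\kappa_k\eta_k$, where $(\eta_k)$ is a uniformly chosen sign sequence of period $m+1$ and
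$$\kappa_k=(1-|k-k_0|/k_0)_+,\qquad k_0=\lceil K/2\rceil.$$
The weights $\kappa_k$ vanish outside $\{1,\dots,K\}$ and satisfy $\sum\kappa_k^2\ge k_0^2/K\ge K/4$. The modulus of $\sum_k\kappa_ke^{-2\pi ik\omega}$ is a Fejér kernel, whose integral over a period is one.

Write $\eta_k=\sum_{r=0}^m\widehat\eta_re^{2\pi irk/(m+1)}$, so that $\sum_r|\widehat\eta_r|^2=1$. Then
$$\int_0^1|P(\omega)|\,d\omega\le\delta\sum_r|\widehat\eta_r|\le\delta\sqrt{m+1}.$$
By (11) and (13), all these functions belong to the class when $c_2$ is small.

Fix $k$ and reverse the signs on its residue class modulo $m+1$. On $[k-m,k+m]$ only the $k$th term of (12) changes. If $m=K$, no other term changes anywhere. By Lemma 1, $\widehat\theta_k$ has Bayes risk at least $c\delta^2\kappa_k^2$. Averaging over $k$ gives the bound $c\delta^2\asymp R(m)$. $\square$

*Proof of Proposition 1.* If $\sigma>\Lambda$, use Case 1, pairing the chosen kink with a neighbour for (i). Otherwise use (12) with the values of $h$ and $\delta$ for $m=1$. For (i), take $\delta_k=\pm\delta$ and set the other displacements to zero, so that $\int_0^1|P|=\delta$ in (13). For (ii), take all $\delta_k=\pm\delta$ with independent signs. The derivatives of the smooth steps have disjoint supports, so $|g^{(s)}|\le C\delta h^{-s}\le\Lambda$. In both cases Lemma 1 gives the bound $c\delta^2\asymp R(1)$. $\square$

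## 5. Proof of the upper bounds

Both upper bounds follow from the next statement.

**Proposition 2.** *Assume (10). Let $\chi$ be smooth and compactly supported, with $0\le\chi\le1$ and $\|\widetilde\chi\|_1\le C$. Suppose that $\chi$ takes a constant value $\chi_k$ on each interval $[x_k-\frac14,x_k+\frac14]$, and that $S=\{k:\chi_k>0\}$ has at most $q$ elements. Then there are estimators, using only the data within distance $1/8$ of the support of $\chi$, such that*
$$\sum_{k:\,\chi_k=1}\mathbb E|\widehat\theta_k-\theta_k|^2\le Cq\,R(q).$$

After linearisation, the problem becomes a regression in the Fourier domain in which the contribution of $g$ is small in $\mathscr L_1$. It is therefore natural to test the residuals against bounded functions. These are obtained by truncating a candidate signal and passing the excess to the next finer scale. There the noise is larger, but the excess ranges over a smaller set.

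The iteration is modelled on the truncation algorithm of Lyubarskii and Vershynin (2010). Their algorithm uses a single frame and requires an uncertainty principle, which fails for regularly spaced kinks. The change of scale takes the place of that assumption. The final step is a minimum distance estimator in the spirit of Yatracos (1985).

### 5.1. Linearisation

Put
$$M=\min\{q,\max(1,\Lambda^2/\sigma^2)\},\qquad N_j=2^jN_*M^{-1/(2s+\alpha)},\qquad\lambda_j=2^{5j/3},$$
and let $J$ be the least nonnegative integer with $\lambda_J\ge\sqrt M$. These definitions give

$$N_0\ge8,\qquad\sigma^2N_0^\alpha\asymp R(q),\qquad\Lambda N_0^{-s}\le\sqrt M\sigma N_0^{\alpha/2},\qquad2^J\le2M^{3/10}. \tag{14}$$

Compute the pilots of Lemma 2 from one copy of the data, and write $d_k=\theta_k-t_k$. From an independent copy, let $y_j$ be the Fourier transform of $x\mapsto(\chi Z_{N_j})(x/N_j)$, for $0\le j\le J$.

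Regard complex $\mathscr L_2(\mathbb R)$ as a real Hilbert space with inner product $\langle f_1,f_2\rangle=\operatorname{Re}\int f_1\overline{f_2}$. Put $\psi_1=-\psi'/\|\psi'\|_2$. For $z=(u,v)\in\mathbb R^S\times\mathbb R^S$, let $A_jz$ be the Fourier transform of
$$x\mapsto\sum_{k\in S}\{u_k\psi(x-N_jt_k)+v_k\psi_1(x-N_jt_k)\}.$$
The translates of $\psi$ and $\psi_1$ in this sum are orthonormal, so $A_j^*A_j$ is the identity. With the bounded and rapidly decreasing function $F=(|\widetilde\psi|^2+|\widetilde\psi_1|^2)^{1/2}$,

$$|A_jz(\xi)|\le\sqrt q\,F(\xi)\|z\|,\qquad\mathbb E|A_j\mathbf g(\xi)|^4\le3q^2F(\xi)^4. \tag{15}$$

Let $\Gamma(u,v)=(u/2,v)$. Define the unknown vector $z^\circ=(u^\circ,v^\circ)$ by
$$u_k^\circ=\chi_ka_k/N_0,\qquad v_k^\circ=\|\psi'\|_2\,\chi_ka_kd_k.$$
Expanding the kink terms of (7) about $t_k$ gives

$$y_j=A_j\Gamma^jz^\circ+e_j,\qquad e_j=e_j^{(1)}+e_j^{(2)}+e_j^{(3)}. \tag{16}$$

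The three errors are the Taylor remainder, the contribution of $\chi b_{N_j}$ and that of $\chi\zeta_{N_j}$. For $\phi\in\mathscr L_2$ they satisfy

$$\|e_j^{(1)}\|_2^2\le CN_j^2\sum_{k\in S}d_k^4,\qquad\|e_j^{(2)}\|_1\le C\Lambda N_j^{-s},\qquad\operatorname{Var}\langle e_j^{(3)},\phi\rangle\le C\sigma^2N_j^\alpha\|\phi\|_2^2. \tag{17}$$

For the first bound, the remainders of different kinks have disjoint supports before the Fourier transform is taken, and the $k$th has norm at most $\bar aN_jd_k^2\|\psi''\|_2/2$. The second follows from (8) and $\|\widetilde\chi*\widetilde b_{N_j}\|_1\le\|\widetilde\chi\|_1\|\widetilde b_{N_j}\|_1$, since dilation preserves the $\mathscr L_1$ norm of a Fourier transform. The third follows from the bounded spectral density of the noise and $|\chi|\le1$.

### 5.2. The test functions

Given $z$, set $z_0=z$. For $j=0,\dots,J$, define recursively

$$\phi_j=\begin{cases}A_jz_j\,\min\{1,\lambda_j/|A_jz_j|\},&j<J,\\ A_Jz_J,&j=J,\end{cases}\qquad f_j=A_jz_j-\phi_j,\qquad z_{j+1}=\Gamma A_j^*f_j.$$

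For $j<J$, the function $\phi_j=\phi_j(z)$ is the pointwise projection of $A_jz_j$ onto the disc of radius $\lambda_j$. Hence, for every $j$, it is a 1-Lipschitz function of $z_j$ with values in $\mathscr L_2$. Also,

$$\langle A_jz_j,\phi_j\rangle=\|\phi_j\|_2^2+\lambda_j\|f_j\|_1. \tag{18}$$

Let $Q(z)$ be the sum of (18) over $0\le j\le J$. It is continuous and nonnegative, and $Q(0)=0$. On sequences $y=(y_0,\dots,y_J)$ in $\mathscr L_2$, define the seminorm

$$\|y\|_*=\sup_{z:\,Q(z)\le1}\Big|\sum_{j=0}^J\langle y_j,\phi_j(z)\rangle\Big|.$$

Write $\mathbf Az=(A_j\Gamma^jz)_{0\le j\le J}$. The next two lemmas show that this seminorm controls the location coordinates of a signal and is small on the errors.

**Lemma 4.** *For every $z=(u,v)$, $\ \|v\|\le2\|\mathbf Az\|_*$.*

*Proof.* Put $p_j=\Gamma^jz-z_j$. Since $z_j=A_j^*(\phi_j+f_j)$,
$$p_0=0,\qquad p_{j+1}=\Gamma(p_j+A_j^*\phi_j).$$
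Both $\Gamma$ and $A_j^*$ are contractions. Using $\|\phi_j\|_2^2\le\langle A_jz_j,\phi_j\rangle$ from (18),

$$\begin{aligned}\|p_{j+1}\|^2&\le\|p_j\|^2+2\langle A_jp_j,\phi_j\rangle+\|\phi_j\|_2^2\\&\le\|p_j\|^2+2\langle A_j\Gamma^jz,\phi_j\rangle-\langle A_jz_j,\phi_j\rangle.\end{aligned}$$

As $f_J=0$, one has $z_{J+1}=0$ and $\|p_{J+1}\|=\|\Gamma^{J+1}z\|\ge\|v\|$. Summation over $j$ yields

$$\|v\|^2+Q(z)\le2\sum_{j=0}^J\langle A_j\Gamma^jz,\phi_j(z)\rangle. \tag{19}$$

If $v\ne0$, continuity provides $\nu\in(0,1/\|v\|]$ with $\|\nu v\|^2+Q(\nu z)=1$. Applying (19) to $\nu z$ gives $1\le2\nu\|\mathbf Az\|_*$, and the claim follows. $\square$

**Lemma 5.** *The errors in (16) satisfy $\mathbb E\|e\|_*^2\le Cq\sigma^2N_0^\alpha$.*

*Proof.* Suppose that $Q(z)\le1$. Then, for all $j\le J$,

$$\|\phi_j\|_2\le1,\qquad\|f_j\|_1\le1/\lambda_j,\qquad\|\phi_j\|_\infty\le C\lambda_j\sqrt{q/M}. \tag{20}$$

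The first two bounds come from (18). The third is immediate for $j<J$. For $j=J$ it follows from (15), because $\|z_J\|=\|\phi_J\|_2\le1$ and $\lambda_J\ge\sqrt M$.

*The remainder.* By (17), (20) and Lemma 2, $\mathbb E\|e^{(1)}\|_*^2\le CqN_J^2\tau^4$. Now (9) gives $\tau^2\le C\sigma N_*^{\alpha/2-s}$, so (14) yields
$$N_J\tau^2\le C\sigma\,N_0^{1+\alpha/2-s}\,M^{3/10-(s-\alpha/2)/(2s+\alpha)}\le C\sigma.$$
Both exponents are nonpositive because $s\ge2$ and $\alpha\le1$.

*The bias.* By (17), (20) and (14),
$$\|e^{(2)}\|_*\le C\sqrt{q/M}\,\Lambda N_0^{-s}\sum_{j\ge0}2^{(5/3-s)j}\le C\sqrt q\,\sigma N_0^{\alpha/2}.$$

*The noise.* Condition on the pilots, so that the maps $A_j$ are fixed. Define
$$T_j=\big\{A_j^*f:\ f\in\mathscr L_1\cap\mathscr L_2,\ \|f\|_1\le1/\lambda_j,\ \|f-A_jA_j^*f\|_2\le1\big\}.$$
This set is convex and symmetric, and it is bounded by (15). If $f$ is as in the definition and $\|A_j^*f\|\le r$ with $r\ge1$, then $\|f\|_2\le2r$. Hölder's inequality gives
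$$\langle A_j^*f,\mathbf g\rangle\le\|f\|_{4/3}\|A_j\mathbf g\|_4\le\|f\|_1^{1/2}\|f\|_2^{1/2}\|A_j\mathbf g\|_4.$$
By (15), $\mathbb E\|A_j\mathbf g\|_4\le C\sqrt q$. Hence

$$w(T_j\cap rB)\le C\sqrt{qr/\lambda_j},\qquad r\ge1. \tag{21}$$

Since $(T_0+B)\cap rB\subset(T_0\cap2rB)+B$ and $w(B)\le\sqrt{2q}$, the bound (21) for $j=0$ also holds with $T_0+B$ in place of $T_0$.

If $Q(z)\le1$, then $A_j^*f_j\in T_j$. Indeed, $\|f_j\|_1\le1/\lambda_j$, and $f_j+\phi_j$ lies in the range of $A_j$, so $\|f_j-A_jA_j^*f_j\|_2\le\|\phi_j\|_2\le1$. Consequently, for $j\ge1$, $\phi_j$ is a 1-Lipschitz function of the point $A_{j-1}^*f_{j-1}\in T_{j-1}$. Likewise, $\phi_0$ is a 1-Lipschitz function of $z=A_0^*f_0+A_0^*\phi_0\in T_0+B$.

By (17) and (20), the variables $\langle e_j^{(3)},\phi_j\rangle/(C\sigma N_j^{\alpha/2})$ form a normalised process indexed by these points. Lemma 3, (21) and $\lambda_j\le\lambda_J\le Cq$ give
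$$\mathbb E\sup_{Q(z)\le1}\langle e_j^{(3)},\phi_j(z)\rangle^2\le C\sigma^2N_j^\alpha\,q/\lambda_j.$$
By Minkowski's inequality,
$$\big(\mathbb E\|e^{(3)}\|_*^2\big)^{1/2}\le C\sqrt q\,\sigma N_0^{\alpha/2}\sum_{j\ge0}2^{(\alpha/2-5/6)j}\le C\sqrt q\,\sigma N_0^{\alpha/2}.\qquad\square$$

*Proof of Proposition 2.* Let $\widehat z=(\widehat u,\widehat v)$ be the first point, in a fixed enumeration of the rational vectors, at which $\|y-\mathbf Az\|_*$ is within $\sigma$ of its infimum over $z$. By (16), $\|\mathbf A(\widehat z-z^\circ)\|_*\le2\|e\|_*+\sigma$. Lemmas 4 and 5, with (14), give
$$\mathbb E\|\widehat v-v^\circ\|^2\le Cq\,R(q).$$
For $\chi_k=1$, define $\widehat\theta_k=t_k+\widehat v_k/(\|\psi'\|_2\,\widehat a_k)$. Then
$$\widehat\theta_k-\theta_k=\frac{\widehat v_k-v_k^\circ}{\|\psi'\|_2\,\widehat a_k}+\frac{(a_k-\widehat a_k)d_k}{\widehat a_k},$$
where $|\widehat a_k|\ge a$. By Lemma 2 and (9), the last term has second moment at most
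$$CN_*^2\tau^4\le C\sigma^2N_*^{2+\alpha-2s}\le C\sigma^2\le CR(q).$$
Summation over $k$ proves the risk bound. Every probe used has $N\ge8$ and is evaluated only on the support of $\chi$, which proves the assertion about the data. $\square$

### 5.3. Completion of the proofs

*Theorem 1.* Take $\ell=\Delta/2$, so that the kinks lie in $[0,1/\ell]$ with gaps of at least two. By (8), there is a constant $N\ge8$ with $\|b_N\|_\infty\le a\psi(0)/(8N)$. Compute $Z_N$ from a third independent copy of the data. The event
$$\sup_{[0,1/\ell]}|\zeta_N|\le a\psi(0)/(8N)$$
fails with probability at most $C\ell^{-1}e^{-c/\sigma^2}$. By (3), this is at most $C/n$ when $C_0$ is large.

On this event, the set
$$\mathcal Z=\{x\in[0,1/\ell]:|Z_N(x)|\ge a\psi(0)/(2N)\}$$
contains every kink, and each of its points is within $1/8$ of a kink. The recursion
$$x_1=\min\mathcal Z,\qquad x_{k+1}=\min\big(\mathcal Z\cap[x_k+1,\infty)\big)$$
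therefore produces exactly $K$ points, and they satisfy (10).

Let $\chi(x)=\chi_*(\ell x)$, where $\chi_*$ is a fixed smooth cutoff equal to one on $[-1,2]$. Then $\|\widetilde\chi\|_1=\|\widetilde\chi_*\|_1$ and every $\chi_k$ equals one. Apply Proposition 2 with $q=K$, conditionally on the third copy, and project the estimates onto $[0,1/\ell]$. If the recursion does not produce $K$ points, set all the estimates to zero. In the original units the loss never exceeds one, so the risk is at most
$$C\ell^2R(K)+C/n\le C\rho_n^2(K).\qquad\square$$

*Theorem 2.* Take $\ell=2\Delta$, so that (10) holds with $x_k=k$. Cover $\{1,\dots,K\}$ by at most $2K/m_1$ disjoint blocks of $m_1=\lceil m/2\rceil$ consecutive integers.

For a given block, let $(\chi_k)_{k\in\mathbb Z}$ be $1/m_1$ times the convolution of the indicators of two integer intervals with $2m_1-1$ and $m_1$ elements, positioned so that $\chi_k=1$ on the block. This sequence takes values in $[0,1]$ and vanishes at distance $m_1$ or more from the block. By the Cauchy–Schwarz inequality and Parseval's identity,
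$$\int_0^1\Big|\sum_k\chi_ke^{-2\pi ik\omega}\Big|\,d\omega\le\frac{\sqrt{(2m_1-1)m_1}}{m_1}\le\sqrt2.$$

Set $\chi(x)=\sum_k\chi_k\varphi(x-k)$, where $0\le\varphi\le1$ is smooth, supported in $[-3/8,3/8]$ and equal to one on $[-1/4,1/4]$. By (4), $\|\widetilde\chi\|_1\le C$. Proposition 2 applies with $q=3m_1\ge m$, and bounds the total risk in the block by $Cm_1R(3m_1)\le Cm_1R(m)$.

For $k$ in the block, the data used lie within $2m_1-3/2\le m$ of $k$, so the estimator has range $m$. Summing over the blocks and dividing by $K$ gives risk at most $CR(m)$, which is of order $\rho_n^2(m)$ in the original units. $\square$
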